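# A Negative Mass Theorem for the Learning Manifold of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of stochastic gradients defines the *diffusion metric* on the parameters of a network, and its curvature has been read as a distribution of mass. This paper asks whether the total mass has a sign. It considers least square regression with one output and $K\ge2$ independent coefficients, for arbitrary basis functions and data with finite fourth moments. The local curvature can take both signs. Nevertheless, the volume of a large geodesic ball divided by its Euclidean value always converges to a number $\Theta>1$, so the mass $1-\Theta$, measured as an angle deficit, is always negative. The possible values of $\Theta$ form exactly the interval $(1,2^{K-1}]$. If the outputs have kurtosis at most $\kappa\ge3$, the smallest possible $\Theta$ is $[4\kappa/(3\kappa-3)]^{K/2+o(K)}$. For noiseless, nondegenerate data, $\Theta/2$ is also the exact constant in the tail of the largest standardized generalization gap.

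## I. Introduction

The noise of stochastic gradient descent (SGD) is anisotropic and varies with the parameters. Its covariance, the diffusion matrix, shapes the long-time behaviour of training [1,2], and its relation to the Hessian is still under study [3]. Fioresi *et al* [4] turned this matrix into a Riemannian metric and compared training with motion in a gravitational field. Dutta and Rakshit [5] expressed the metric through the second and fourth moments of the basis functions. They expanded its Ricci scalar and Einstein tensor to first order and attached a mass configuration to each architecture-dataset pair. Choudhury *et al* [6] carried the metric over to quantum networks. Curvature has also been computed for the graph of the loss [7] and for learned representations [8], which carry different metrics. For the diffusion metric, no global invariant seems to have been determined.

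In relativity, a basic question about a mass configuration is the sign of its total mass, as seen from far away [9]. For a conical space, this mass is measured by the deficit of angle at infinity [10,11]. This paper asks the same question of the learning manifold: *which total masses can an architecture-dataset pair produce?* Positive mass theorems and the usual volume comparisons assume a sign for the curvature, and the learning manifold has none. Its total mass still turns out to be negative for every pair. The paper finds the exact range of the mass, and its sharp exponential size under a kurtosis bound.

Several tools come from past literature. Edelman and Kostlan [12] explain how volumes count the zeros of random equations, and for Gaussian basis functions the value of $\Theta$ is the count $2^{(K-1)/2}$ of Kostlan and Shub–Smale [12,13]. Combining the Borsuk–Ulam theorem with Crofton's formula is a known way to bound the volume of centrally symmetric sets; see Akopyan *et al* [14]. The normalization in Appendix F is due to Lewis [15]. The main new step is to fold the learning manifold, without changing lengths, into a centrally symmetric set.

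Section II gives the background, and Section III computes the local curvature. The negative mass theorem is stated in Section IV, and the sharp bound under kurtosis in Section V. Section VI relates the mass to generalization, and Section VII concludes. The proofs are in the Appendix.

## II. Mathematical background

As in [5], the network is $c(\alpha;x)=\sum_{\mu=1}^K\alpha^\mu\phi_\mu(x)$. The coefficients $\alpha^\mu$ are independent coordinates. This is the case $G=I$, in which [5] evaluates the Einstein tensor. The target is $\hat y=c(\bar\alpha;x)+\eta$, where $\eta$ is independent of $x$, with mean zero and variance $\sigma^2\ge0$.

Averages over the data are written $\langle\cdot\rangle$. The symbols $\mathbb E$ and $\mathbb P$ refer to all other randomness. Throughout, $K\ge2$, $\langle|\phi|^4\rangle<\infty$, and the architecture-dataset matrix $A=\langle\phi\phi^T\rangle$ is invertible. The law of $\phi$ is otherwise arbitrary.

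Put $u=\alpha-\bar\alpha$. For vectors $u,v,w$, write $U=u\cdot\phi$, $V=v\cdot\phi$ and $W=w\cdot\phi$. The loss of one sample is $\ell_\alpha=(U-\eta)^2$, and the covariance of its gradient is

$$D=4\sigma^2A+4C(u),\qquad C(u)=M(u)-Auu^TA,\qquad M(u)=\langle U^2\phi\phi^T\rangle. \tag{1}$$

Note that $v^TC(u)v=\operatorname{var}(UV)$. The *learning manifold* is $\mathbb R^K$ with the diffusion metric

$$\widetilde D=I+\epsilon D=B+4\epsilon C(u),\qquad B=I+4\epsilon\sigma^2A. \tag{2}$$

In [4,5], $\epsilon D$ is kept small so that the inverse metric can be expanded. Here $\epsilon>0$ is any constant and nothing is expanded. The metric is complete because $\widetilde D\succeq I$. Volumes, areas and distances refer to it.

A statistical radius around the optimum is given by

$$\rho(u)^2=|u|^2+\epsilon\operatorname{var}(\ell_\alpha-\ell_{\bar\alpha})=u^TBu+\epsilon\operatorname{var}(U^2). \tag{3}$$

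Let $\Omega_r=\{\rho\le r\}$ and $S_r=\{\rho=r\}$. Let $\mathcal B_r$ be the geodesic ball of radius $r$ about $\bar\alpha$, and let $\omega_K$ be the volume of the Euclidean unit ball. The *volume ratio* and the *mass* are

$$\Theta=\lim_{r\to\infty}\frac{\operatorname{Vol}\mathcal B_r}{\omega_Kr^K},\qquad m=1-\Theta. \tag{4}$$

Theorem 1 shows that the limit exists. For $K=2$, $m$ is the mass of $(2+1)$-dimensional gravity up to a positive constant [10]. For $K>2$ it is the deficit of solid angle, as in [11]. It replaces the ADM mass, which requires asymptotic flatness.

## III. Ricci scalar at & away from the optimum

**Identity 1:** (See A)

*Part 1.* At the optimum, the Riemann tensor is exactly

$$\operatorname{Riem}(v,w,w,v)=-4\epsilon\big[(v^TAv)(w^TAw)-(v^TAw)^2\big]. \tag{5}$$

Every sectional curvature there is negative, and the Ricci scalar is

$$R=-4\epsilon\big[(\operatorname{tr}B^{-1}A)^2-\operatorname{tr}\big((B^{-1}A)^2\big)\big]. \tag{6}$$

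*Part 2.* For every $K,\epsilon,\sigma$, some architecture-dataset pair has $R>0$ on a nonempty open set.

The fourth moments cancel in (5). To first order in $\epsilon$, equation (6) agrees with Identity 3 of [5] once its indices $j$ and $p$ are contracted; a factor $\delta_{jp}$ is dropped in the derivation there. Part 2 shows that this negative sign does not persist over the manifold, so local curvature does not decide the sign of $m$.

## IV. Mass of learning manifold

The metric depends on $\phi$ only through its second and fourth moments. By Tchakaloff's theorem [16], a law with finite fourth moments has the same moments up to order four as some finitely supported law. So one may assume that $\phi$ takes values $a_1,\dots,a_n$ with probabilities $p_i>0$. Opposite values can be merged, so $a_i\ne\pm a_j$ for $i\neq j$. The values are numbered so that $a_1,\dots,a_K$ is a basis.

With $U_i=a_i\cdot u$ and $t_+=\max(t,0)$, define

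$$Q_{ij}(u)=\sqrt{\epsilon p_ip_j}\,(U_i^2-U_j^2)\quad(i<j),\qquad \Psi=(B^{1/2}u,\;Q), \tag{7}$$

$$\hat Q_{ij}(u)=\sqrt{\epsilon p_ip_j}\,\operatorname{sgn}(U_i)\,(U_i^2-U_j^2)_+\quad(i\ne j),\qquad \hat\Psi=(B^{1/2}u,\;\hat Q). \tag{8}$$

A *chamber* is a connected component of the complement of the hyperplanes $U_i=\pm U_j$, $i\ne j$.

**Lemma 1:** The map $\Psi$ embeds the learning manifold isometrically in Euclidean space, and $|\Psi|=|\hat\Psi|=\rho$. The map $\hat\Psi$ is locally Lipschitz and odd. On each chamber, $\hat Q$ is $Q$ followed by a linear isometry, so $\hat\Psi$ also induces the metric $\widetilde D$ there. (See B)

Pairwise differences of losses already appear in [4]. The sign in (8) is modelled on the Mazur map $t\mapsto t|t|$, and the positive part keeps the map continuous after the differences are taken.

**Theorem 1:** (See C) The following hold for every architecture-dataset pair and all $\epsilon>0$, $\sigma\ge0$.

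*Part 1.* For every $r>0$,
$$\operatorname{Area}S_r>K\omega_Kr^{K-1},\qquad \operatorname{Vol}\Omega_r>\omega_Kr^K.$$

*Part 2.* The limit (4) exists, equals $\lim_{r\to\infty}\operatorname{Vol}\Omega_r/(\omega_Kr^K)$, and satisfies

$$1<\Theta\le2^{K-1}. \tag{9}$$

In particular, the mass is strictly negative.

*Part 3.* Every number in $(1,2^{K-1}]$ is the volume ratio of some pair. One-hot basis functions give $2^{K-1}$.

Part 1 applies at every scale, including inside the weak-field region of [4,5]. With two parameters, the mass is exactly the integral of the local curvature.

**Corollary 1:** Let $K=2$, and let $\Xi$ be the Gaussian limit in law of $\sqrt N\big(\frac1N\sum_{i=1}^N\phi(x_i)\phi(x_i)^T-A\big)$. Then $R$ is integrable and (See D)

$$\frac1{4\pi}\int R\,d\mathrm{Vol}=m=1-2\,\mathbb P(\Xi\text{ is indefinite})\in[-1,0).$$

The single output is essential. Take two noiseless outputs sharing one basis function $\phi$ with $\operatorname{var}(\phi^2)>0$. The loss is $\phi^2|u|^2$ with $u\in\mathbb R^2$. The learning manifold is then a paraboloid of revolution, with $\Theta=0$ and $m=+1$.

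## V. Kurtosis & mass

**Identity 2:** (See E) For a standard Gaussian vector $u\in\mathbb R^K$,

$$\Theta\ \ge\ \Theta_0:=2^{K-1}\,\mathbb E\,\frac{|u|^K\sqrt{\det C(u)}}{\operatorname{var}(U^2)^{K/2}}. \tag{10}$$

Equality holds if $\operatorname{var}(U^2)>0$ for all $u\ne0$. The number $\Theta_0$ does not depend on $\epsilon$ or $\sigma$, and is unchanged by invertible linear transformations of $\phi$.

The *kurtosis* of a pair is $\max_{u\ne0}\langle U^4\rangle/\langle U^2\rangle^2$. Two families are evaluated in Appendix E. A spherically symmetric $\phi$ with kurtosis $\kappa$ has

$$\Theta=\Big(\frac{4\kappa}{3(\kappa-1)}\Big)^{(K-1)/2}, \tag{11}$$

and every $\kappa\ge3$ occurs. In the second family, $\kappa>K$, and $\phi$ equals each standard basis vector with probability $1/\kappa$ and is zero otherwise. Its kurtosis is $\kappa$. With $\xi$ a standard Gaussian number,

$$\Theta=\mathbb E\bigg[\Big(1+\operatorname{erf}\frac{\xi}{\sqrt{2(\kappa-K)}}\Big)^K\bigg]\le\exp\frac{K^2}{\pi(\kappa-K)}. \tag{12}$$

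Very sparse basis functions therefore have mass close to zero. The next theorem shows that large kurtosis is necessary for this, and that the spherical family is asymptotically extremal.

**Theorem 2:** (See F) There is an absolute constant $c_0$ such that, for all $K\ge 2$ and $\kappa\ge3$, every pair with kurtosis at most $\kappa$ satisfies

$$\log\Theta\ \ge\ \frac K2\log\frac{4\kappa}{3(\kappa-1)}-c_0\sqrt{\kappa K}\,\log K. \tag{13}$$

Together with (11), this gives, for each fixed $\kappa\ge3$,

$$\lim_{K\to\infty}\ \inf_{\text{kurtosis}\,\le\,\kappa}\Theta^{2/K}=\frac{4\kappa}{3(\kappa-1)}. \tag{14}$$

No independence, symmetry or higher moment is assumed. In particular, $\Theta\ge(4/3)^{K/2-o(K)}$ whenever $\kappa=o(K/\log^2K)$. This range is optimal up to the logarithms: at $\kappa=4K$, equation (12) gives $\log\Theta\le K/(3\pi)$, and $1/(3\pi)<\frac12\log\frac43$.

## VI. Mass & generalization gap

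The mass is known before training, and it has a statistical meaning. Let $f$ be the expected loss, and let $f_N$ be the training loss on $N$ independent samples. The largest standardized generalization gap is

$$Z_N=\sup_{\alpha\ne\bar\alpha}\frac{\sqrt N\,\big(f(\alpha)-f_N(\alpha)\big)}{\sqrt{\operatorname{var}\ell_\alpha}}.$$

**Corollary 2:** Suppose that $\sigma=0$ and that the random variables $1$ and $\phi_\mu\phi_\nu$, $\mu\le\nu$, are linearly independent. Then (See G)

$$\lim_{t\to\infty}\lim_{N\to\infty}\frac{\mathbb P(Z_N>t)}{\mathbb P(\chi^2_K>t^2)}=\frac\Theta2. \tag{15}$$

The passage from a volume to a tail is the classical tube method [17,18]. Theorems 1 and 2 supply bounds on its constant that hold for all data. Counting parameters suggests a $\chi_K^2$ tail. Under bounded kurtosis, that count underestimates the far tail by a factor exponential in $K$.

## VII. Conclusion

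A single-output least square model with independent coefficients always has negative mass, although its local curvature can change sign. The possible masses fill the interval $[1-2^{K-1},0)$. Under bounded kurtosis the mass is exponentially large in absolute value, and spherically symmetric basis functions give the smallest exponent.

Two questions are left open. The finite-radius inequality is proved for the statistical balls $\Omega_r$, and for geodesic balls it follows only at large radius. It is also not shown whether (11) is the exact minimum in each dimension.

## Appendix

### A. Identity 1

*Proof:*

By (2), the metric is induced by the map $u\mapsto\big(B^{1/2}u,\sqrt\epsilon\,(U^2-\langle U^2\rangle)\big)$ into $\mathbb R^K\oplus L^2$. At $u=0$ the tangent space is the first summand. The second fundamental form there is therefore $2\sqrt\epsilon\,(VW-\langle VW\rangle)$. The Gauss equation gives

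$$\operatorname{Riem}(v,w,w,v)=4\epsilon\big[\operatorname{cov}(V^2,W^2)-\operatorname{var}(VW)\big].$$

The terms $\langle V^2W^2\rangle$ cancel, leaving (5). Contracting with $B^{-1}$ gives (6).

For Part 2, take $d_2=e_1+e_2$ and $d_i=e_i$ for $i\ne2$. Let $\phi=p^{-1/4}d_i$ with probability $p$ for each $i\le K$, and let $\phi=0$ otherwise. As $p\to0$ one has $A\to0$, while $M$ does not change. The polynomial entries of $\widetilde D$ thus converge to those of the metric $g$ of the graph

$$u\mapsto\big(u,\ \sqrt\epsilon\,(d_1\cdot u)^2,\dots,\sqrt\epsilon\,(d_K\cdot u)^2\big).$$

This graph is the product of a surface and $K-2$ curves. On the surface, let $v,w$ be the basis dual to $d_1,d_2$, and let $E_1,E_2$ be the ambient unit vectors of the first two quadratic coordinates. The second derivatives along $(v,v)$, $(w,w)$, $(v,w)$ are $2\sqrt\epsilon E_1$, $2\sqrt\epsilon E_2$, $0$. The tangential part $E_i^{\parallel}$ is the gradient of $\sqrt\epsilon\,(d_i\cdot u)^2$. Since $E_1\cdot E_2=0$,

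$$\operatorname{Riem}(v,w,w,v)=4\epsilon\,E_1^\perp\cdot E_2^\perp=-4\epsilon\,E_1^\parallel\cdot E_2^\parallel=-16\epsilon^2(d_1\cdot u)(d_2\cdot u)\,d_1^Tg^{-1}d_2.$$

As $u\to0$, $d_1^Tg^{-1}d_2\to1$. So $g$ has $R>0$ at any small $u$ with $(d_1\cdot u)(d_2\cdot u)<0$. The same holds for $\widetilde D$ near that point when $p$ is small. ∎

### B. Lemma 1

*Proof:*

Apply $\operatorname{var}Y=\sum_{i<j}p_ip_j(Y_i-Y_j)^2$ to $Y=U^2$ and to $Y=UV$. This gives $|Q|^2=\epsilon\operatorname{var}(U^2)$ and $|dQ_u(v)|^2=4\epsilon\operatorname{var}(UV)$, which prove the claims on $\Psi$.

The function $\operatorname{sgn}(s)(s^2-t^2)_+$ is piecewise polynomial and odd under $(s,t)\mapsto(-s,-t)$. It is continuous because its second factor vanishes at $s=0$. Hence $\hat\Psi$ is odd and locally Lipschitz.

On a chamber, $U_i^2-U_j^2$ has a constant nonzero sign. If that sign is positive, then $U_i$ does not vanish and also has a constant sign. So for each $i<j$, one of $\hat Q_{ij},\hat Q_{ji}$ vanishes on the chamber, and the other equals $\pm Q_{ij}$ with a fixed sign. This is the required linear isometry. The identity $|\hat\Psi|=\rho$ extends to all $u$ by continuity. ∎

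### C. Theorem 1

*Proof:*

The function $\rho$ is even, and has positive derivative along each ray. So $S_r$ is a smooth hypersurface, and radial projection is an odd diffeomorphism from it to $\mathbb S^{K-1}$. Put
$$s(r)=\frac{\operatorname{Area}S_r}{K\omega_Kr^{K-1}}.$$

Crofton's formula [19] is used in the following form. Let $Y$ be a Lipschitz map from a compact $(K-1)$-manifold into the sphere of radius $r$ about the origin of $\mathbb R^d$. Let $\Gamma$ be a $(K-1)\times d$ standard Gaussian matrix. Then the area of $Y$, counted with multiplicity, is $\frac12K\omega_Kr^{K-1}\,\mathbb E\#\{\Gamma Y=0\}$. By Lemma 1, with $\Gamma$ of the appropriate size in each case,

$$s(r)=\tfrac12\,\mathbb E\,\#\{u\in S_r:\Gamma\Psi(u)=0\}=\tfrac12\,\mathbb E\,\#\{u\in S_r:\Gamma\hat\Psi(u)=0\}. \tag{16}$$

Three facts of real algebraic geometry [20] are also used:

- A smooth semialgebraic function has finitely many critical values.
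- The number of nondegenerate solutions of $K$ polynomial equations in $\mathbb R^K$ is at most the product of the degrees (Bézout).
- An unbounded semialgebraic set contains an arc tending to infinity and given by a convergent Puiseux series (curve selection).

*Step 1: the limit of $s(r)$ and its upper bound.* Since $\Psi(u)\ne0$ for $u\ne0$, parametric transversality applies. For almost every $\Gamma$, the set $\{u\ne0:\Gamma\Psi(u)=0\}$ is a transversally cut smooth curve, possibly empty. The functions $\rho$ and $|u|$ have finitely many critical values on it. So its unbounded part consists of a finite number $\nu(\Gamma)$ of arcs. Each arc crosses every large level set of $\rho$, and of $|u|$, once and transversally.

The equations $\Gamma\Psi=0$ have degree at most two. Adding the equation $|u|^2=\text{const}$ and applying Bézout gives $\nu\le2^K$. For each fixed $r$, the zeros on $S_r$ are almost surely nondegenerate. There are at most $2^{K+1}$ of them, because $\rho^2$ has degree four. Dominated convergence in (16), along any sequence $r\to\infty$, gives

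$$s(r)\to s_\infty:=\tfrac12\mathbb E\,\nu\le2^{K-1}.$$

*Step 2: $\Theta=s_\infty$.* The norm $|\nabla\rho|$ is the length of the tangential part of $\Psi/|\Psi|$, so it is at most $1$. It also tends to $1$ at infinity. Otherwise, curve selection gives an arc $u(t)\to\infty$ on which $|\nabla\rho|\le1-\delta$ for some $\delta>0$. The leading Puiseux term of $\Psi(u(t))$ shows that its position and its velocity have the same limiting direction. The velocity is tangent to the manifold, which is a contradiction.

The coarea formula reads

$$\operatorname{Vol}\Omega_r=\int_0^r\int_{S_t}|\nabla\rho|^{-1}\,d\mathrm{Area}\,dt. \tag{17}$$

Hence $\operatorname{Vol}\Omega_r/(\omega_Kr^K)\to s_\infty$. The distance from $0$ to $u$ is at least $\rho(u)$. Following $-\nabla\rho$ down to a fixed compact set shows that, for every $\delta>0$, it is at most $(1+\delta)\rho(u)+O_\delta(1)$. So geodesic balls have the same limit, and $\Theta=s_\infty$.

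*Step 3: the lower bound at finite radius.* For every $\Gamma$, the map $\Gamma\hat\Psi:S_r\to\mathbb R^{K-1}$ is continuous and odd. By the Borsuk–Ulam theorem it has at least two zeros. Thus $s(r)\ge1$.

For strictness, choose $u,u'\in S_r$ inside chambers, with $U_1^2>U_2^2$ at $u$ and $U_1^2<U_2^2$ at $u'$. This is possible because $a_1,a_2$ are independent. Put

$$T=d\hat\Psi_u(T_uS_r),\qquad T'=d\hat\Psi_{u'}(T_{u'}S_r),\qquad \Pi=\operatorname{span}\{\hat\Psi(u),\hat\Psi(u')\}.$$

The space $T$ has dimension $K-1$ and is orthogonal to $\hat\Psi(u)$. The coordinate with index $(2,1)$ vanishes on $T$ and at $\hat\Psi(u)$, but not at $\hat\Psi(u')$. It follows that $T\cap\Pi=0$. The coordinate $(1,2)$ gives $T'\cap\Pi=0$ in the same way.

A generic matrix $\Gamma_0$ among those vanishing on $\Pi$ is therefore invertible on both $T$ and $T'$. Then $\pm u,\pm u'$ are four distinct nondegenerate zeros of $\Gamma_0\hat\Psi$ on $S_r$. They persist for all $\Gamma$ near $\Gamma_0$, so $s(r)>1$. With (17) and $|\nabla\rho|\le1$, this proves Part 1.

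*Step 4: strictness at infinity when $n>K$.* First, $dQ$ has rank $K$ somewhere. To see this, use coordinates in which $a_1,\dots,a_K$ is the standard basis, and write $a_{K+1}=(z_1,\dots,z_K)$. Suppose that all $u_i\ne0$ and that $dQ_u(v)=0$ for some $v\ne0$. Then the numbers $u_iv_i$ and $(z\cdot u)(z\cdot v)$ all have the same value. That value is nonzero since $v\neq0$. Hence

$$\Big(\sum_iz_iu_i\Big)\Big(\sum_jz_j/u_j\Big)=1.$$

If this held identically, then $z_iz_j=0$ for $i\ne j$ and $|z|=1$. That would mean $a_{K+1}=\pm a_i$ for some $i\le K$, which is excluded. Since $Q$ is polynomial, $dQ$ has rank $K$ on a dense open set.

Choose $u,u'$ in this set and inside chambers, with the opposite inequalities of Step 3. At these points $Q\ne0$, because $2Q(u)=dQ_u(u)$. Rescale them so that $|Q|=1$ at both. With $\tau=r^{-1/2}$, put

$$Y_\tau(w)=r^{-1}\hat\Psi(\sqrt r\,w)=(\tau B^{1/2}w,\ \hat Q(w)).$$

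The last count in (16) is the number of solutions of $\Gamma Y_\tau=0$, $|Y_\tau|^2=1$. The map $Y_0$ is odd, and is an immersion near $u$ and $u'$. The argument of Step 3 therefore gives a matrix $\Gamma_0$ for which $\pm u,\pm u'$ are nondegenerate solutions at $\tau=0$.

By the implicit function theorem in $(\Gamma,\tau)$, four solutions persist for all small $\tau$ and all $\Gamma$ in a fixed neighbourhood $\mathcal N$ of $\Gamma_0$. Every other $\Gamma$ gives at least two solutions when $\tau>0$. Thus $\Theta\ge1+\mathbb P(\Gamma\in\mathcal N)>1$.

*Step 5: the case $n=K$.* Here $U_1,\dots,U_K$ are coordinates, and $Q$ is an injective linear image of $(U_i^2-U_K^2)_{i<K}$. For almost every $\Gamma$, the system $\Gamma\Psi=0$ can be rewritten as

$$U_i^2-U_K^2=L_i(u)\qquad(i<K),$$

with $L_i$ linear. Rescale a large sphere $|u|=\text{const}$ to the unit sphere. The system becomes a small perturbation of $U_1^2=\dots=U_K^2$, $|u|=1$, which has $2^K$ nondegenerate solutions. Hence $\nu=2^K$ almost surely, and $\Theta=2^{K-1}>1$. This completes Part 2.

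One-hot basis functions have $n=K$. The remaining values in Part 3 come from (12), whose proof uses only Part 2. The expectation in (12) is continuous in $\kappa\in(K,\infty)$. It tends to $2^{K-1}$ as $\kappa\downarrow K$ and to $1$ as $\kappa\to\infty$. ∎

### D. Corollary 1

*Proof:*

For $K=2$, the function $h=\Gamma\Psi$ is scalar. Its quadratic part has covariance $Q(u)\cdot Q(w)=\epsilon\operatorname{cov}(U^2,W^2)$, so it has the law of $\sqrt\epsilon\,u^T\Xi u$. This form is almost surely nondegenerate, since the span of the $Q_{ij}$ contains the nondegenerate form $U_1^2-U_2^2$.

Let $P$ be the probability that it is indefinite. The conic $h=0$ has four ends in that case and none otherwise. Steps 1 and 2 of Appendix C give $\Theta=2P$.

At each point, $\nabla h$ is the tangential part of $\Gamma$, a standard Gaussian vector in the plane. The Riemannian Hessian of $h$ is the normal part of $\Gamma$ paired with the second fundamental form. It is independent of $\nabla h$, and $\mathbb E\det\operatorname{Hess}h=R/2$ by the Gauss equation.

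Almost surely $h$ has exactly one critical point. The Kac–Rice formula [21] for the number of critical points gives $\frac1{2\pi}\int\mathbb E|\det\operatorname{Hess}h|\,d\mathrm{Vol}=1$, so $R$ is integrable. Counting the critical point with the sign of its Hessian determinant gives

$$\frac1{4\pi}\int R\,d\mathrm{Vol}=(1-P)-P=1-\Theta.$$

The range follows from (9). ∎

### E. Identity 2

*Proof:*

The substitution $u=\sqrt r\,w$ gives

$$r^{-K}\operatorname{Vol}\Omega_r=\int_{w^TBw/r+|Q(w)|^2\le1}\sqrt{\det\big(B/r+4\epsilon C(w)\big)}\,dw.$$

By Fatou's lemma,

$$\omega_K\Theta\ge\int_{|Q|<1}\sqrt{\det 4\epsilon C(w)}\,dw=\int_{|Q|<1}\sqrt{\det(dQ^TdQ)}\,dw. \tag{18}$$

If $Q$ vanishes only at $0$, the domains are uniformly bounded, and dominated convergence gives equality. The last integral is unchanged by linear changes of variable.

The function $\sqrt{\det C}$ is homogeneous of degree $K$. The polynomial $|Q|^2$ is nonzero and homogeneous of degree four. In polar coordinates, almost every unit direction $u$ therefore contributes

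$$(4\epsilon)^{K/2}\sqrt{\det C(u)}\;\frac{(\epsilon\operatorname{var}U^2)^{-K/2}}{2K}.$$

Integrating over the unit sphere, whose area is $K\omega_K$, gives (10).

*Spherical family.* Normalize so that $A=I$. Then $\langle U^4\rangle=\kappa|u|^4$, and $M$ is one twelfth of the Hessian of this function. Hence

$$C(u)=\tfrac\kappa3|u|^2I+\big(\tfrac{2\kappa}3-1\big)uu^T.$$

For a unit vector $u$, $\det C=(\kappa/3)^{K-1}(\kappa-1)$ and $\operatorname{var}(U^2)=\kappa-1>0$. This proves (11). A standard Gaussian vector, kept with probability $3/\kappa$ and otherwise replaced by zero, has kurtosis $\kappa$.

*Sparse family.* Put $y=(u_1^2,\dots,u_K^2)$. Up to a linear isometry, $Q=\sqrt\epsilon\,\Sigma^{1/2}y$, where

$$\Sigma=\frac I\kappa-\frac{\mathbf 1\mathbf 1^T}{\kappa^2},\qquad \Sigma^{-1}=\kappa\Big(I+\frac{\mathbf 1\mathbf 1^T}{\kappa-K}\Big).$$

So $Q$ vanishes only at $0$ and covers the interior of the cone $\Sigma^{1/2}\mathbb R_+^K$ exactly $2^K$ times. By (18), $\Theta/2^K$ is the probability that a centered Gaussian vector with covariance $\Sigma^{-1}$ has positive coordinates. Up to scale, those coordinates are $\xi_i+\xi/\sqrt{\kappa-K}$, with $\xi,\xi_1,\dots,\xi_K$ independent standard Gaussians.

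Conditioning on $\xi$ gives the equality in (12). The inequality follows from $1+\operatorname{erf}t\le e^{2t/\sqrt\pi}$, which holds because $1+\operatorname{erf}$ is log-concave. ∎

### F. Theorem 2

*Proof:*

The letter $c$ denotes absolute constants. If $K\le64\kappa$, or if $K$ is below any fixed absolute constant, the right side of (13) is nonpositive for large $c_0$, and Theorem 1 applies. So assume that $K>64\kappa$ and that $K$ is large.

It suffices to bound $\Theta_0$. The plan is to show that $M(u)$ is close to $I$ in suitable coordinates, and that subtracting $Auu^TA$ costs only a power of $K$.

*Step 1: normalization.* Minimize $\langle|L\phi|^4\rangle$ over matrices with $\det L=1$. The minimum exists because $\langle|L\phi|^4\rangle\ge(\operatorname{tr}LAL^T)^2$. Replace $\phi$ by a suitable multiple of $L\phi$, which changes neither $\Theta_0$ nor the kurtosis. The Lagrange condition then reads $\langle|\phi|^2\phi\phi^T\rangle=I$.

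For the nonzero values $a_i$, put $\theta_i=a_i/|a_i|$ and call $b_i=p_i|a_i|^4$ the weight of $i$. Then

$$\sum_ib_i\theta_i\theta_i^T=I,\qquad\sum_ib_i=\langle|\phi|^4\rangle=K. \tag{19}$$

For a unit vector $\theta$, let $q(\theta)=\langle(\theta\cdot\phi)^4\rangle=\sum_jb_j(\theta\cdot\theta_j)^4$. By (19) and Cauchy–Schwarz, $1/K\le q\le1$. The kurtosis bound gives

$$\theta^TA\theta\ge\sqrt{q(\theta)/\kappa}\ge\max\{q(\theta)/\sqrt\kappa,\ 1/K\}. \tag{20}$$

Since $\operatorname{tr}A=\langle|\phi|^2\rangle\le\sqrt K$, it follows that

$$\sum_{i,j}b_ib_j(\theta_i\cdot\theta_j)^4=\sum_ib_iq(\theta_i)\le\sqrt\kappa\,\operatorname{tr}A\le\sqrt{\kappa K}. \tag{21}$$

*Step 2: concentration.* Let $u$ be standard Gaussian and $g_i=\theta_i\cdot u$. Then

$$M=\sum_ib_ig_i^2\theta_i\theta_i^T,\qquad\operatorname{tr}M=|u|^2,\qquad\langle U^4\rangle=\sum_ib_ig_i^4.$$

With $t_{ij}=\theta_i\cdot\theta_j$, the covariance of $g_i^2$ and $g_j^2$ is $2t_{ij}^2$. That of $g_i^4$ and $g_j^4$ is $72t_{ij}^2+24t_{ij}^4\le96t_{ij}^2$. Also $\sum b_ib_jt_{ij}^2=K$. Using (21), the nonnegative polynomial

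$$X=\frac{\|M-I\|_{\rm HS}^2}{\sqrt{\kappa K}}+\frac{(|u|^2-K)^2}K+\frac{(\langle U^4\rangle-3K)^2}K$$

satisfies $\mathbb EX\le2+2+96$.

For each $i$, the function $t\mapsto\mathbb E[X\mid g_i=t]$ is a nonnegative polynomial of degree at most eight, with Gaussian mean at most $100$. All norms on polynomials of that degree are equivalent. So this function is bounded on $[-1,1]$ by an absolute constant $c_1$, and

$$\mathbb P(X>4c_1\mid g_i=t)\le\tfrac14\qquad(|t|\le1). \tag{22}$$

*Step 3: directions that carry little weight.* Angles below are angles between lines. Put $\beta=1/(4K)$. Call a line *heavy* if the $\theta_j$ within angle $\beta$ of it have total weight greater than $1/2$.

Take a maximal family of heavy lines with pairwise angles greater than $2\beta$, and let $k$ be its size. Their $\beta$-neighbourhoods are disjoint. Each $\theta_j$ in one of them has $q(\theta_j)\ge\frac12\cos^42\beta\ge\frac14$. By (21),
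$$k/8\le\sqrt{\kappa K}<K/8.$$
So some unit vector $z$ is orthogonal to the whole family. By maximality, every heavy unit vector $\theta$ satisfies $|z\cdot\theta|\le2\beta=1/(2K)$.

Define

$$\mathcal I=\{i:\ (z\cdot a_i)^2\ge1/(2K),\ \ |a_i|^2\le K\}.$$

By (20) and the Paley–Zygmund inequality, the first condition has data probability at least $1/(4\kappa)\ge16/K$. By (19) and Markov's inequality, the second fails with probability at most $1/K$. Hence

$$\sum_{i\in\mathcal I}p_i\ge15/K. \tag{23}$$

For $i\in\mathcal I$ one has $|z\cdot\theta_i|\ge1/(\sqrt2K)$, so $\theta_i$ is not heavy.

*Step 4: the smallest eigenvalue of $M$.* Fix $i\in\mathcal I$ and condition on $g_i=t$. If $\theta_j$ is at angle greater than $\beta$ from $\theta_i$, then $g_j$ has conditional standard deviation at least $\sin\beta\ge1/(8K)$. So $|g_j|<K^{-3}$ has conditional probability at most $8K^{-2}$. The total weight of the indices $j$ at angle greater than $\beta$ with $|g_j|<K^{-3}$ therefore exceeds $1/4$ with probability at most $32/K\le1/4$.

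The indices within angle $\beta$ have weight at most $1/2$. Thus, with conditional probability at least $3/4$, all indices with $|g_j|<K^{-3}$ together have weight at most $3/4$. In that case (19) gives $M\succeq\frac14K^{-6}I$.

Let $\mathcal E=\{X\le4c_1,\ M\succeq\frac14K^{-6}I\}$ and $t_0=1/(4K^4)$. Together with (22), this shows

$$\mathbb P(\mathcal E,\ |g_i|\le t_0)\ge\tfrac12\,\mathbb P(|g_i|\le t_0)\ge t_0/4\qquad(i\in\mathcal I). \tag{24}$$

*Step 5: the rank-one term.* On $\mathcal E$, equation (1) gives $\det C=\delta\det M$, where

$$\delta=1-u^TAM^{-1}Au=\min_v\langle(1-UV)^2\rangle\in[0,1].$$

The minimizer $v$ satisfies $v^TMv=1-\delta\le1$, so $|v|\le2K^3$. If $i\in\mathcal I$ and $|g_i|\le t_0$, then
$$|(a_i\cdot u)(a_i\cdot v)|\le|a_i|^2t_0|v|\le\tfrac12.$$
Therefore, on $\mathcal E$,

$$\sqrt\delta\ge\delta\ge\tfrac14\sum_{i\in\mathcal I}p_i\mathbf 1\{|g_i|\le t_0\}.$$

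By (23) and (24),

$$\mathbb E\big[\sqrt\delta\,\mathbf 1_{\mathcal E}\big]\ge\frac{15}{64K^5}\ge K^{-6}. \tag{25}$$

*Step 6: conclusion.* For $\lambda\ge\frac14K^{-6}$,

$$\log\lambda\ge(\lambda-1)-c(\log K)(\lambda-1)^2.$$

For $\lambda\ge1/2$ this follows from Taylor's formula. For $\lambda<1/2$ it follows from $(\lambda-1)^2\ge1/4$ and $\log\lambda\ge-\log(4K^6)$. Summing over the eigenvalues of $M$ gives, on $\mathcal E$,

$$\log\det M\ge|u|^2-K-c(\log K)\|M-I\|_{\rm HS}^2\ge-c\sqrt{\kappa K}\log K.$$

The kurtosis bound also gives $\operatorname{var}(U^2)\le(1-1/\kappa)\langle U^4\rangle$. On $\mathcal E$ one has $|u|^2\ge K-c\sqrt K$ and $\langle U^4\rangle\le3K+c\sqrt K$, so

$$\Big(\frac{|u|^2}{\operatorname{var}(U^2)}\Big)^{K/2}\ge\Big(\frac\kappa{3(\kappa-1)}\Big)^{K/2}e^{-c\sqrt K}.$$

Restrict the expectation in (10) to $\mathcal E$, and insert these two bounds and (25). This yields

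$$\Theta\ge\Theta_0\ge2^{K-1}\Big(\frac\kappa{3(\kappa-1)}\Big)^{K/2}K^{-6}\,e^{-c\sqrt{\kappa K}\log K},$$

which is (13). ∎

### G. Corollary 2

*Proof:*

Write $Q(u)=\mathcal L(uu^T)$ with $\mathcal L$ linear. The independence assumption says that $\mathcal L$ is injective on symmetric matrices. So $\Lambda=\{Q(u)/|Q(u)|:u\ne0\}$ is a smoothly embedded copy of $\mathbb{RP}^{K-1}$ in the unit sphere, and $Q$ covers the cone over $\Lambda$ twice. Equality in (18) gives $\operatorname{Area}\Lambda=\frac12\Theta K\omega_K$.

The variable $Z_N$ is a continuous function of $\sqrt N\big(A-\frac1N\sum_i\phi(x_i)\phi(x_i)^T\big)$, whose covariance involves only second and fourth moments. By the central limit theorem, $Z_N$ converges in law to $Z=\max_{y\in\Lambda}\gamma\cdot y$, where $\gamma$ is a standard Gaussian vector. Since $Z$ is positively homogeneous in $\gamma$, it has no atom at any $t>0$.

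The tube formula [17,18] states that, for a smooth closed embedded $(K-1)$-dimensional submanifold $\Lambda$ of the unit sphere,

$$\mathbb P\Big(\max_{y\in\Lambda}\gamma\cdot y>t\Big)\sim\frac{\operatorname{Area}\Lambda}{K\omega_K}\,\mathbb P(\chi_K^2>t^2)\qquad(t\to\infty).$$

This gives (15). ∎
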